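# Near-Linear Sample Bounds for Agnostic Multi-Index Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a two-layer network learns Gaussian multi-index models when its inputs form an autoregressive Markov chain. For independent inputs, known computational lower bounds force the exponent of the dimension $d$ to grow with the generative leap exponent of the model, or with the target accuracy if the labels are arbitrary. We show that any fixed correlation $\rho\in(0,1)$ between consecutive inputs removes both obstacles. For every $c>0$, a tanh network trained by gradient steps on the ordinary square or hinge loss needs only $O(d^{1+c})$ samples to compete with the best $k$-index predictor of bounded smoothness. The guarantee is agnostic and allows $k$ to grow as a small power of $d$. The signal comes from the Markovian bias of the output layer, which is updated after every sample with a constant step size. We expand the resulting first-layer gradient and prove that, for most weight scales, its leading term detects every relevant direction.

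## 1 Introduction

Multi-index models are the standard test case for feature learning in high dimension. A function $h:\mathbb R^d\to\mathbb R$ is *$k$-index* if it depends only on the projection of its input onto a subspace of dimension at most $k$. Given labelled Gaussian inputs, the learner should predict almost as well as the best such function. The problem is *agnostic* if the labels need not follow the model.

For fixed $k$ and a Lipschitz link, a number of samples nearly linear in $d$ is statistically sufficient. With independent samples, efficient algorithms appear to need far more. Low-degree methods require about $d^{k^\star/2}$ samples, where the generative leap exponent $k^\star$ can be arbitrarily large (Damian et al. 2024, 2025). In the agnostic case, statistical query algorithms need $d^{\mathrm{poly}(1/\varepsilon)}$ resources to reach excess error $\varepsilon$, even for one halfspace (Diakonikolas et al. 2021). Diakonikolas et al. (2024) avoid this cost by letting the learner query labels at points of its choice.

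Many data streams are passive but not independent. We consider the simplest Gaussian example,
$$
x_0\sim\mathcal N(0,I_d),\qquad x_{t+1}=\rho x_t+\sqrt{1-\rho^2}\,\nu_{t+1},\qquad \nu_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d). \tag{1}
$$
On the hypercube, Cornacchia et al. (2026) proved that temporal correlation helps a network learn juntas if the loss is built from differences of consecutive samples. Their argument uses that the walk changes one coordinate at a time, so a change of label identifies a relevant coordinate. In (1), all directions move at every step and no basis is distinguished. This leaves open whether correlation makes general multi-index models easy, and whether a network can exploit it through a loss that sees one sample at a time.

We answer both questions positively for the network
$$
\mathsf N_a(x)=\langle a,\varphi(x)\rangle,\qquad \varphi_j(x)=\sigma(R\langle w_j,x\rangle+b_j),\qquad |w_j|=1,\quad j\le m. \tag{2}
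$$
Its output layer follows SGD on a loss $\ell$, with constant step size $\eta$ and weight decay factor $q$:
$$
a_{t+1}=qa_t+\eta\,e_t\,\varphi(x_t),\qquad e_t=-\partial_1\ell(\mathsf N_{a_t}(x_t),y_t). \tag{3}
$$
The first layer takes a few large steps along gradients accumulated during this recursion. For the square loss, (3) is a linear stochastic approximation scheme with Markovian noise. Its iterate $a_t$ is correlated with the next sample, and this biases the first-layer gradient. The bias is quadratic in the labels and involves two different inputs, so lower bounds for independent samples do not apply to it. Our contributions are the following.

- We decompose the bias and identify its leading term, a matrix pencil $\alpha(R)G+\beta(R)H$. Here $G$ is the gradient outer product of a smoothed regression function. The pencil can be indefinite, or even zero, at a given weight scale $R$. We prove a dimension-free bound showing that for most $R$ it detects every direction that $G$ detects.
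- We prove an agnostic oracle inequality for the trained network with $O(d^{1+c})$ samples, for any $c>0$. The exponent does not depend on the link, on $k$, or on the accuracy. The result covers multi-index models of any generative leap exponent, norm-bounded deep networks, and Boolean functions of $k$ halfspaces.

## 2 Related Work

For independent Gaussian inputs, the cost of online SGD is governed by the information exponent (Ben Arous et al. 2021) and its multi-index analogues (Abbe et al. 2023; Bietti et al. 2023). Barzilai and Shamir (2026) give lower bounds for standard SGD. Reusing samples implicitly transforms the labels and lowers the cost for some links (Dandi et al. 2024; Arnaboldi et al. 2024; Lee et al. 2024), but it does not evade the generative exponent.

Damian et al. (2022) learn multi-index polynomials with one large gradient step when the expected Hessian is nondegenerate. Zhang et al. (2025) reach almost linear sample size for generic models of generative exponent two, by viewing early training as a power iteration that must be stopped in time. We use that viewpoint, together with a random-feature construction in the style of Damian et al. (2022). We need no genericity assumption on the target.

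Learning from random walks on the hypercube was studied by Bshouty et al. (2005) for DNF and by Arpe and Mossel (2008) for agnostic juntas. Cornacchia et al. (2026) obtain a gradient-based junta learner with a temporal-difference loss. They also prove a lower bound for pointwise losses with large batches, and observe in experiments that the square loss can succeed with batch size one. Randomly shifting the input distribution is another way to make single-index models and juntas easy (Cornacchia et al. 2025).

The closest agnostic guarantee is that of Diakonikolas et al. (2024), whose learner uses label queries and runs in time $O(k)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(d)$. Their reduction to the influential directions of a smoothed target is the idea behind our Lemma 1; see also De et al. (2021). For independent examples, agnostic learning of halfspaces is also hard under lattice assumptions (Tiegel 2023).

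The bias of constant-step Markovian linear stochastic approximation is analyzed by Lauand and Meyn (2023), Huo et al. (2023) and Levin et al. (2025). The last paper applies the perturbation expansion of Aguech et al. (2000) and writes the leading bias as a series of lagged covariances. Proposition 1 uses the same two steps.

## 3 Notations

We write $|\cdot|$ for the Euclidean norm. For functions, $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian measure. For matrices and tensors it is the Frobenius norm. For a symmetric tensor $S$, we denote by $S[v]$, $S[v,v']$, and so on its contractions with vectors. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We set $\sigma_R(u)=\sigma(Ru)$.

Let $\chi_i$ be the orthonormal Hermite polynomials and $\boldsymbol\chi_i$ the corresponding Hermite tensors, so that $\chi_i(\langle w,x\rangle)=\langle w^{\otimes i},\boldsymbol\chi_i(x)\rangle$ for unit $w$. Every $h\in L^2$ expands as $h=\sum_i\langle h_i,\boldsymbol\chi_i\rangle$, with symmetric tensors $h_i$ and $\|h\|^2=\sum_i\|h_i\|^2$. Its parts of degree at most $D$ and above $D$ are $h^{\le D}$ and $h^{>D}$.

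The regression function is $f(x)=\mathbb E[y_0\mid x_0=x]$, and the risk is $\mathcal L(h)=\mathbb E\,\ell(h(x_0),y_0)$.

Constants $C,c>0$, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\rho$, $\sigma$ and two fixed integers $K\ge2$ and $D\ge1$. They may change between occurrences. Throughout, $d$ exceeds such a constant.

## 4 Bias of the First-Layer Gradient

We work under the following assumptions.

**A1.** The inputs follow (1) with $\rho\in(0,1)$. Given all inputs, the labels are independent, and $y_t$ is drawn from a fixed conditional law given $x_t$. Moreover, $\mathbb Ey_0^6\le1$.

**A2.** The activation $\sigma$ is odd, nondecreasing and $C^2$. It satisfies $|\sigma|\le1$, $\sigma'(0)>0$, $|\sigma''|\le C$ and $\sigma'(u)\le Ce^{-c|u|}$.

**A3.** Either $\ell(z,y)=\frac12(z-y)^2$, or the labels lie in $\{\pm1\}$ and $\ell(z,y)=(1-yz)_+$, with the convention $-\partial_1\ell(z,y)=y\mathbf 1\{yz<1\}$.

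Both tanh and erf satisfy A2. For both losses,
$$
|-\partial_1\ell(z,y)-y|\le|z|. \tag{4}
$$

**Algorithm 1.** The parameters are the number of first-layer steps $K\ge2$, the width $m\le d^{1/10}$, and $q\in[0,1/2]$. Set
$$
\gamma=d^{1/(2K-1)},\qquad n=\lceil d\gamma^3\rceil,\qquad \eta=d^{-2},\qquad n_0=\lceil\log^2d\rceil .
$$
Cut the stream into $K+1$ blocks of $n$ samples, separated by $n_0$ unused samples. Index each block by $t=0,\dots,n-1$.

1. Draw $R$ uniformly from $[1,2]$ and $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,I_d)$ independently. Set $w_j=\zeta_j/|\zeta_j|$ and $b_j=0$.
2. On each of the first $K$ blocks, run (3) from $a_0=0$ and accumulate the rescaled negative gradients
$$
g_j=\frac1{n\eta}\sum_{t=0}^{n-1}a_{t,j}\,e_t\,\sigma_R'(\langle w_j,x_t\rangle)\,x_t .
$$
At the end of the block, replace $w_j$ by $w_j+\gamma(I-w_jw_j^\top)g_j$ and normalize it.
3. Draw independent standard Laplace biases $b_j$. On the last block, run SGD on $a$ from $0$, with step size $n^{-1/2}$ and projection onto $\{|a|\le1\}$. Return $\widehat{\mathsf N}=\mathsf N_{\bar a}$, where $\bar a$ is the average of $a_0,\dots,a_{n-1}$.

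By Lemma 2, the blocks are within total variation distance $Kd^{-10}$ of independent stationary blocks. We treat them as independent, and account for the difference in the proof of Theorem 1.

**Mean and fluctuations.** With $\pi_s=q^{s-1}(1-s/n)$ and $0^0=1$, define
$$
\Phi=\sum_{s=1}^{n-1}\pi_s\Phi^{(s)},\qquad \Phi^{(s)}(w)=\mathbb E\big[f(x_0)f(x_s)\,\sigma_R(\langle w,x_0\rangle)\,\sigma_R(\langle w,x_s\rangle)\big].
$$

**Proposition 1.** *Assume A1–A3. Fix $R$ and the weights at the start of a block in step 2. Then $g_j=\frac12\nabla\Phi(w_j)+\xi'+\xi''$, where*
$$
\sup_{|v|=1}\mathbb E\langle v,\xi'\rangle^2\le C/n,\qquad \mathbb E|\xi''|\le C/\sqrt n .
$$

*Proof sketch.* To first order in $\eta$, the iterate $a_t$ is a discounted sum of the past vectors $y_{t-s}\varphi(x_{t-s})$. Lag $s$ contributes $\frac12\pi_s\nabla\Phi^{(s)}$ to the mean. See Appendix A.1. ∎

**Bias expansion.** Define the positive semidefinite matrix $G$ by
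$$
v^\top Gv=\sum_{i\ge1}i\rho^{i-1}\|f_i[v]\|^2 . \tag{5}
$$
For polynomial $f$, it equals $\mathbb E[\nabla f(x_0)\nabla f(x_1)^\top]$. Every nonconstant Hermite component of $f$ enters (5) with a positive weight, and $\operatorname{tr}G\le(1-\rho)^{-1}$.

**Proposition 2.** *Assume A1 and A2. There are symmetric tensors $\Phi_i$ of orders $i=2,4,\dots$ with $\sum_ii\|\Phi_i\|\le C$ such that, for unit $w$,*
$$
(I-ww^\top)\tfrac12\nabla\Phi(w)=(I-ww^\top)\big(Tw+\Psi(w)\big),
$$
*where $T=\Phi_2$ and $\Psi(w)=\frac12\sum_{i\ge4}i\,\Phi_i[w^{\otimes(i-1)}]$. Moreover,*
$$
\|T-\alpha(R)G-\beta(R)H\|\le C(q+1/n). \tag{6}
$$
*The matrix $H$ is symmetric and depends only on $f$ and $\rho$. The functions $\alpha,\beta$ depend only on $\sigma$ and $\rho$, are real-analytic on $(0,\infty)$, and satisfy*
$$
\lim_{R\to0}\frac{\alpha(R)}{\beta(R)}=\frac{1+\rho^2}{2\rho},\qquad \lim_{R\to\infty}\frac{\alpha(R)}{\beta(R)}=\frac1\rho . \tag{7}
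$$

The proof is in Appendix A.2. The matrix $H$ can cancel the signal. If $\beta(R)\ne0$ and $f(x)$ is proportional to $\chi_2(\langle v,x\rangle)-\sqrt2\rho\,\alpha(R)/\beta(R)$ for a unit vector $v$, then $\alpha(R)G+\beta(R)H=0$. The next result shows that, for any given $f$, such cancellations occur only for rare $R$.

Let $V_\lambda$ be the span of the eigenvectors of $T$ whose eigenvalues exceed $\lambda$ in absolute value.

**Proposition 3.** *Assume A1 and A2. There is a constant $C_1$ with the following property. Let $\varepsilon_1\in(0,1/2]$ and $\lambda=\varepsilon_1^{C_1}$, and suppose $q+1/n\le\lambda/C_1$. Then, with probability at least $1-\varepsilon_1$ over $R$,*
$$
v^\top Gv\le\varepsilon_1|v|^2\qquad\text{for all }v\perp V_\lambda . \tag{8}
$$

*Proof sketch.* The two limits in (7) differ, so $\theta=\alpha/\beta$ varies with $R$. An eigenvalue of $H+\theta G$ with unit eigenvector $v$ moves at speed $v^\top Gv$ as $\theta$ varies. It can therefore stay near zero only if $v^\top Gv$ is small. Spectral averaging makes this quantitative without any dependence on $d$. See Appendix A.3. ∎

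**Discussion.** The argument needs $0<\rho<1$. At $\rho=0$, the matrix (5) sees only the linear part of $f$. At $\rho=1$, which corresponds to repeating an input, we have $\alpha=\beta$. The pencil then collapses to a multiple of $\mathbb E[f(x)^2(xx^\top-I)]$, which involves only one input.

## 5 Analysis of the Training Procedure

We first show that step 2 performs $K$ steps of power iteration with $T$. The signs of the eigenvalues play no role in this. Since $K$ is fixed, the smaller eigenvalues are not lost.

**Proposition 4.** *Assume A1–A3, fix $R$ and $j$, and put $z_j=T^K\zeta_j$. With probability at least $1-C\gamma^{-1/8}$, the weight $w_j$ at the end of step 2 satisfies*
$$
\big|\,|z_j|w_j-z_j\big|\le C\gamma^{-1/4}.
$$

*Proof sketch.* Initially, $Tw_j$ has size at most of order $d^{-1/2}$. Each step multiplies it by approximately $\gamma T$, and the signal overtakes the initialization only at the last step. In the early steps the gradient noise is longer than the signal. However, it is spread over all directions, so tensors of bounded Frobenius norm barely respond to it. See Appendix B.1. ∎

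The trained features can represent all low-degree polynomials on $V_\lambda$.

**Proposition 5.** *Assume A1–A3. Fix $R$, $\lambda\in(0,1]$ and $\tau\in(0,1/2]$. Let $p$ be a polynomial in $\Pi_{V_\lambda}x$ of degree at most $D$, with $\|p\|\le1$. For the features used in step 3, there is a random vector $a^\star\in\mathbb R^m$ such that*
$$
\mathbb E\|\mathsf N_{a^\star}-p\|+\mathbb E|a^\star|\le C\lambda^{-KD}\big(\tau+\tau^{-C}m^{-1/2}+\gamma^{-1/32}\big). \tag{9}
$$

The proof is in Appendix B.2.

Let $\mathcal H_k$ be the set of $k$-index functions with $\|h\|\le1$ in the case of the square loss, and with $\sup|h|\le1$ in the case of the hinge loss. Rescaling or clipping a predictor to meet these bounds never increases its risk.

**Theorem 1.** *Assume A1–A3 and fix $K\ge2$ and $D\ge1$. There is a constant $C_\star=C_\star(\rho,\sigma,K,D)$ such that the following holds for all $k\ge1$ and $\varepsilon\in(0,1/2]$. If*
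$$
(k/\varepsilon)^{C_\star}\le m\le d^{1/10},\qquad 0\le q\le(\varepsilon/k)^{C_\star},
$$
*then Algorithm 1 uses $O\big(d^{1+3/(2K-1)}\big)$ samples and, with probability at least $1-\varepsilon$,*
$$
\mathcal L(\widehat{\mathsf N})\le\inf_{h\in\mathcal H_k}\big\{\mathcal L(h)+2\|h^{>D}\|\big\}+\varepsilon . \tag{10}
$$

*Proof sketch.* By (8), averaging $h$ over the directions orthogonal to $V_\lambda$ hardly changes its correlation with $f^{\le D}$. Proposition 5 represents the low-degree part of this average, and step 3 solves a convex problem. See Appendix B.3. ∎

Suppose that the loss is quadratic and $f$ itself is $k$-index with a fixed link. Taking $h=f$ gives
$$
\|\widehat{\mathsf N}-f\|^2\le4\|f^{>D}\|+2\varepsilon ,
$$
and $\|f^{>D}\|\to0$ as $D\to\infty$, uniformly in $d$. Hence every such model is learned from $O(d^{1+c})$ samples, whatever its generative leap exponent.

In the next two corollaries the labels are arbitrary subject to A1 and A3. The constants $m_0$ and $q_0>0$ depend neither on $d$ nor on the law of the labels.

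**Corollary 1** (norm-bounded networks). *Assume A1–A3 with the square loss, and fix $K$, $L\ge1$ and $\varepsilon\in(0,1/2]$. There are $m_0,q_0$ such that, if $m_0\le m\le d^{1/10}$ and $q\le q_0$, then with probability at least $1-\varepsilon$,*
$$
\mathcal L(\widehat{\mathsf N})\le\inf\big\{\mathcal L(\phi(W\,\cdot)):\ \phi\text{ is 1-Lipschitz},\ \|W\|\le L\big\}+\varepsilon .
$$

The matrix $W$ may have any number of rows. The class therefore contains all ReLU networks, of any depth and width, whose layers have Frobenius norms with product at most $L$.

**Corollary 2** (functions of halfspaces). *Assume A1–A3 with the hinge loss, and fix $K$, $k$ and $\varepsilon\in(0,1/2]$. Let $\mathrm{opt}$ be the infimum of the classification error over all Boolean functions of $k$ halfspaces. There are $m_0,q_0$ such that, if $m_0\le m\le d^{1/10}$ and $q\le q_0$, then with probability at least $1-\varepsilon$ the randomized classifier $\operatorname{sign}(\widehat{\mathsf N}(x)-\vartheta)$, with $\vartheta$ uniform on $[-1,1]$, has error at most $\mathrm{opt}+\varepsilon$.*

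**Discussion.** The exponent of $d$ cannot be smaller than one. Indeed, there are $e^{cd}$ halfspaces that pairwise disagree with probability at least $1/3$, and a classifier with error below $1/6$ identifies which one produced the labels. The inputs are independent of this choice and each label carries one bit, so $\Omega(d)$ samples are needed.

To our knowledge, agnostic guarantees for these classes with an exponent of $d$ independent of $\varepsilon$ were previously known only with label queries. Algorithm 1 reads one passive trajectory once, in time $O(md)$ per sample. With $q=0$ and $m=\lfloor d^{1/10}\rfloor$, it needs no knowledge of $\rho$, $k$ or the link.

The training scheme is stylized. It uses large normalized first-layer steps, strong weight decay on the output layer, and biases drawn before the last stage. We do not prove the theorem for SGD that updates both layers after every sample. We also do not track the dependence of $C_\star$ on $D$, whereas Diakonikolas et al. (2024) give an explicit dependence on the accuracy.

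## 6 Conclusion

A fixed correlation between consecutive Gaussian inputs lets a two-layer network learn multi-index models agnostically from almost linearly many samples. The Markovian bias of the output layer exposes every Hermite degree of the target, and a random weight scale prevents cancellations. Open directions include removing the factor $d^c$, updating both layers online, and treating non-Gaussian chains.

## Appendix A. Bias decomposition

### A.1 Proof of Proposition 1

**Linearization.** Let $J_0=0$ and $J_{t+1}=qJ_t+\eta y_t\varphi(x_t)$. By (4) and $|\varphi|\le\sqrt m$, we have $|e_t-y_t|\le\sqrt m|a_t|$. Therefore
$$
|a_{t+1}|\le(q+\eta m)|a_t|+\eta\sqrt m|y_t|,\qquad |a_{t+1}-J_{t+1}|\le q|a_t-J_t|+\eta m|a_t| .
$$
Since $q+\eta m\le3/4$, the $L^6$ norms of $|a_t|$, $e_t-y_t$ and $|a_t-J_t|$ are at most $4\eta\sqrt m$, $4\eta m$ and $8\eta^2m^{3/2}$, respectively. Hence
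$$
a_{t,j}e_t-J_{t,j}y_t=a_{t,j}(e_t-y_t)+(a_{t,j}-J_{t,j})y_t
$$
has $L^3$ norm at most $24\eta^2m^{3/2}$.

Let $\xi''$ be the error made by replacing $a_{t,j}e_t$ with $J_{t,j}y_t$ in $g_j$. Using $m\le d^{1/10}$ and $n\le2d^2$, we get
$$
\mathbb E|\xi''|\lesssim\eta m^{3/2}\sqrt d\lesssim n^{-1/2}.
$$

**Mean.** Unrolling $J_t$ gives
$$
g_j-\xi''=\sum_{s=1}^{n-1}\frac{q^{s-1}}n\sum_{t=s}^{n-1}X_{t,s},\qquad X_{t,s}=y_{t-s}y_t\,\sigma_R(\langle w_j,x_{t-s}\rangle)\,\sigma_R'(\langle w_j,x_t\rangle)\,x_t .
$$
The labels are conditionally independent and $(x_0,x_s)$ is exchangeable, so $\mathbb EX_{t,s}=\frac12\nabla\Phi^{(s)}(w_j)$. Thus $g_j-\xi''$ has mean $\frac12\nabla\Phi(w_j)$. Let $\xi'$ be its centered version.

**Variance.** Fix a unit vector $v$ and a lag $s$, and put $Y_t=\langle v,X_{t,s}\rangle$. Hölder's inequality gives $\mathbb EY_t^2\le C$.

By Mehler's formula, conditioning a centered function of $(x_{t+l},y_{t+l})$ on the samples up to time $t$ multiplies its $L^2$ norm by at most $\rho^l$, for $l\ge1$. For $l>s$, first condition $Y_{t+l}$ on the samples up to time $t+l-s$. The result is a function of the sample at that time. It follows that
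$$
|\operatorname{Cov}(Y_t,Y_{t+l})|\le C\rho^{(l-s)_+},\qquad\text{and so}\qquad \operatorname{Var}\Big(\sum_tY_t\Big)\le Cns .
$$
By Minkowski's inequality, $(\mathbb E\langle v,\xi'\rangle^2)^{1/2}\le C\sum_sq^{s-1}\sqrt{s/n}\le C/\sqrt n$. ∎

### A.2 Proof of Proposition 2

**Expansion.** Fix $s$ and put $c_\pm=\sqrt{(1\pm\rho^s)/2}$. Write
$$
x_0=c_+Z_++c_-Z_-,\qquad x_s=c_+Z_+-c_-Z_-,
$$
where $Z_\pm$ are independent standard Gaussian vectors. The function $F(Z_+,Z_-)=f(x_0)f(x_s)$ has $L^2$ norm at most one. Its Hermite coefficient tensors therefore satisfy $\sum_{i,i'}\|F_{i,i'}\|^2\le1$.

Expand also
$$
\kappa(u,u')=\sigma_R(c_+u+c_-u')\,\sigma_R(c_+u-c_-u')=\sum_{i,i'}\kappa_{i,i'}\chi_i(u)\chi_{i'}(u').
$$
Since $\sigma$ is odd, $\kappa$ is even in each variable, and only even $i,i'$ occur. The first two derivatives of $\kappa$ are bounded uniformly in $s$ and $R\in[1,2]$, so
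$$
\sum_{i,i'}(i+i')^2\kappa_{i,i'}^2=\mathbb E\|\nabla^2\kappa\|^2+\mathbb E|\nabla\kappa|^2\le C .
$$

For unit $w$, we have $\Phi^{(s)}(w)=\sum_{i,i'}\kappa_{i,i'}\langle F_{i,i'},w^{\otimes(i+i')}\rangle$. Grouping by total degree and symmetrizing gives
$$
\Phi^{(s)}(w)=\sum_{i\text{ even}}\langle\Phi^{(s)}_i,w^{\otimes i}\rangle,\qquad \sum_ii\|\Phi^{(s)}_i\|\le C,
$$
where the bound follows from the Cauchy–Schwarz inequality. The series can thus be differentiated termwise along the sphere. Setting $\Phi_i=\sum_s\pi_s\Phi_i^{(s)}$ proves the first claim. It also gives $\|T-\Phi_2^{(1)}\|\le C(q+1/n)$.

**The quadratic term.** Let $s=1$, and let $u_\pm$ be independent standard Gaussian scalars. Define
$$
F_\pm=\mathbb E[F\cdot(Z_\pm Z_\pm^\top-I)],\qquad \kappa_\pm(R)=\mathbb E[\kappa(u_+,u_-)(u_\pm^2-1)] .
$$
Then $\Phi_2^{(1)}=\frac12(\kappa_+F_++\kappa_-F_-)$. For polynomial $f$, two Gaussian integrations by parts give
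$$
F_\pm=(1\pm\rho)(H\pm G),\qquad H=\mathbb E[f(x_1)\nabla^2f(x_0)].
$$
In general, define $H=\frac12\big(\frac{F_+}{1+\rho}+\frac{F_-}{1-\rho}\big)$. The identities for $F_\pm$ persist, because polynomials are dense in $L^4$ and all these matrices are continuous in $f\in L^4$. This proves (6), with
$$
\alpha=\tfrac12\big[(1+\rho)\kappa_+-(1-\rho)\kappa_-\big],\qquad \beta=\tfrac12\big[(1+\rho)\kappa_++(1-\rho)\kappa_-\big].
$$

**Dependence on $R$.** Take $Ru_\pm$ as the variables of integration. Then $\kappa_\pm(R)$ is the integral of a fixed bounded function against a Gaussian kernel times a polynomial. This expression is holomorphic in $R$ on $\{|\arg R|<\pi/4\}$, so $\kappa_\pm$ are analytic.

As $R\to0$, we have $\kappa/R^2\to\sigma'(0)^2(c_+^2u_+^2-c_-^2u_-^2)$. By dominated convergence, $\kappa_\pm/R^2\to\pm\sigma'(0)^2(1\pm\rho)$. This gives the first limit in (7).

As $R\to\infty$, we have $\kappa\to\sigma(\infty)^2\operatorname{sign}(\rho+\cos2\vartheta)$ almost surely, where $\vartheta$ is the polar angle of $(u_+,u_-)$. The squared radius is independent of $\vartheta$ and has mean $2$. Hence
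$$
\kappa_\pm\to\pm\sigma(\infty)^2\,\mathbb E[\operatorname{sign}(\rho+\cos2\vartheta)\cos2\vartheta].
$$
The expectation is the covariance of $\cos2\vartheta$ with a nonconstant nondecreasing function of itself, so it is positive. This gives the second limit. ∎

### A.3 Proof of Proposition 3

By (7) and $\rho<1$, neither of the analytic functions $\beta$ and $\alpha'\beta-\alpha\beta'$ vanishes identically. Each has finitely many zeros in $[1,2]$, all of finite order. Thus, for $\tau\in(0,1)$, the set
$$
E_\tau=\{R\in[1,2]:\ |\beta|\ge\tau,\ |\alpha'\beta-\alpha\beta'|\ge\tau\}
$$
has probability at least $1-C\tau^c$.

The function $\theta=\alpha/\beta$ is strictly monotone between consecutive zeros of these two functions, and $|\theta'|\ge c\tau$ on $E_\tau$. By a change of variables, every Borel set $B\subset\mathbb R$ satisfies
$$
\mathbb P(R\in E_\tau,\ \theta(R)\in B)\le C\operatorname{Leb}(B)/\tau .
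$$

Let $R\in E_\tau$ and let $v\perp V_\lambda$ be a unit vector. Then $|Tv|\le\lambda$. For $C_1$ large enough, (6) gives $|(H+\theta(R)G)v|\le2\lambda/\tau$. Apply Lemma 3 with $\mu=2\lambda/\tau$, and let $B$ be its exceptional set. It follows that (8) fails with probability at most
$$
C\tau^c+\frac{C\lambda}{\tau^2\varepsilon_1^2}.
$$
Choose $\tau$ to be a sufficiently large fixed power of $\varepsilon_1$, and then choose $C_1$ sufficiently large. Each term is then at most $\varepsilon_1/2$. ∎

## Appendix B. Results for the training procedure

### B.1 Proof of Proposition 4

Drop the index $j$, and let $w^{(r)}$ be the weight after $r$ blocks. Put
$$
u=\zeta/\sqrt d,\qquad \delta_r=\gamma^r/\sqrt d,\qquad \Lambda=\gamma^{1/8},\qquad \omega=\Lambda\gamma^{-1/2},\qquad P_r=(I+\gamma T)^r .
$$
Since $\delta_{K-1}=\gamma^{-1/2}$, we have $\Lambda\delta_r\le\omega$ for $r\le K-1$.

Define the seminorm $\|v\|_\Phi=\sum_{i\ge2}i\|\Phi_i[v]\|$. It satisfies $|Tv|\le\|v\|_\Phi\le C|v|$. Summing over the fibres of each tensor shows that any random vector $\xi$ satisfies
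$$
\mathbb E\|\xi\|_\Phi\le C\sup_{|v|=1}\big(\mathbb E\langle v,\xi\rangle^2\big)^{1/2}. \tag{11}
$$

**A good event.** Let $\xi_r=\xi'+\xi''$ be the noise of Proposition 1 in the block that starts from $w^{(r)}$. For a symmetric 3-tensor $S$ with partial trace $\operatorname{tr}S\in\mathbb R^d$,
$$
\mathbb E\langle S,\zeta^{\otimes3}\rangle^2=6\|S\|^2+9|\operatorname{tr}S|^2\le15d\|S\|^2 .
$$
Combine this bound with (11), Proposition 1 and Markov's inequality. With probability at least $1-C/\Lambda$, the following hold for all $r<K$:
$$
\big||u|^2-1\big|\le\Lambda\delta_0,\qquad \|u\|_\Phi\le\Lambda\delta_0,\qquad \sum_{i\ge4}i\|\Phi_i[u,u,u]\|\le\Lambda\delta_0^2,
$$
$$
\gamma|\xi_r|\le\omega,\qquad \gamma\|\xi_r\|_\Phi\le\omega\delta_0 .
$$
We work on this event. Since $|T^iu|\lesssim\Lambda\delta_0$ for $1\le i\le K$, the binomial formula gives, for $r<K$,
$$
|P_ru-u|+|TP_ru|\lesssim\Lambda\delta_r,\qquad |TP_ru-\delta_rT^{r+1}\zeta|\lesssim\Lambda\delta_r/\gamma . \tag{12}
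$$

**Induction.** We claim that, for $0\le r\le K-1$,
$$
w^{(r)}=c_r(P_ru+v_r+v_r'), \tag{13}
$$
where
$$
|c_r-1|\lesssim\omega,\qquad |v_r|\lesssim\omega\Lambda\delta_r,\qquad |v'_r|\lesssim\omega,\qquad \|v'_r\|_\Phi\lesssim\omega\delta_0 .
$$
For $r=0$, take $c_0=1/|u|$ and $v_0=v_0'=0$.

Assume (13) at step $r$, and write $w=w^{(r)}=c_r(u+\Delta+v_r')$. By (12), $|\Delta|\lesssim\Lambda\delta_r$. Since $|w|=1$,
$$
|\Psi(w)|\le\sum_{i\ge4}i\|\Phi_i[w,w,w]\| .
$$
Expand the three slots. The terms containing $v_r'$ are $O(\|v_r'\|_\Phi)$. Among the others, those with two copies of $u$ and one of $\Delta$ are $O(\|u\|_\Phi|\Delta|)$, and those with at least two copies of $\Delta$ are $O(|\Delta|^2)$. Hence
$$
|\Psi(w)|\lesssim\Lambda\delta_0^2+\omega\delta_0+\Lambda^2\delta_0\delta_r+\Lambda^2\delta_r^2\lesssim\omega\Lambda\delta_r .
$$
Also, $|Tv_r|+|Tv_r'|\lesssim\omega\Lambda\delta_r$. Therefore
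$$
\tilde g:=Tw+\Psi(w)+\xi_r=c_r(TP_ru+v'')+\xi_r,\qquad |v''|\lesssim\omega\Lambda\delta_r . \tag{14}
$$
By Propositions 1 and 2, $w^{(r+1)}$ is the normalization of $\iota w+\gamma\tilde g$, where $\iota=1-\gamma\langle w,\tilde g\rangle$.

Suppose $r\le K-2$. Then $\gamma|\tilde g|\lesssim\Lambda\delta_{r+1}+\omega\lesssim\omega$. Thus both $\iota$ and the normalizing factor are $1+O(\omega)$. Moreover,
$$
\iota w+\gamma\tilde g=\iota c_r(P_{r+1}u+v_{r+1}+v'_{r+1}),
$$
with
$$
v_{r+1}=v_r+\gamma(\iota^{-1}-1)TP_ru+\gamma\iota^{-1}v'',\qquad v'_{r+1}=v'_r+\frac{\gamma\xi_r}{\iota c_r}.
$$
These vectors obey the required bounds, which proves (13).

**The last step.** Let $r=K-1$, so that $\delta_r=\gamma^{-1/2}$. By (12), (14) and $|\xi_r|\le\omega/\gamma$,
$$
\tilde g=\delta_r\big(T^K\zeta+O(\omega\Lambda)\big).
$$
Since $K\ge2$, we have $|T^{K-1}\zeta|\lesssim\Lambda$. Thus
$$
|\langle w,T^K\zeta\rangle|\le|Tw|\,|T^{K-1}\zeta|\lesssim\Lambda^2\delta_r=\omega\Lambda .
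$$
As $\omega\Lambda=\gamma^{-1/4}$, we conclude that
$$
\tilde w:=\gamma^{-1/2}\big(w+\gamma(I-ww^\top)\tilde g\big)=z+O(\gamma^{-1/4}),\qquad z=T^K\zeta .
$$
Finally, $w^{(K)}=\tilde w/|\tilde w|$, so $\big||z|w^{(K)}-z\big|\le2|\tilde w-z|$. ∎

### B.2 Proof of Proposition 5

The Hermite tensors $p_i$ of $p$ lie in $V_\lambda^{\otimes i}$, and $T$ is invertible on $V_\lambda$. For $0\le i\le D$, set
$$
A_{ij}=\frac1{\sqrt{i!}}\big\langle(T^{-K})^{\otimes i}p_i,\ \boldsymbol\chi_i(\zeta_j)\big\rangle .
$$
For symmetric $S$, we have $\mathbb E[\langle S,\boldsymbol\chi_i(\zeta)\rangle\zeta^{\otimes i}]=\sqrt{i!}\,S$. Hence $\mathbb E[A_{ij}z_j^{\otimes i}]=p_i$.

Put $\Gamma=\lambda^{-KD}$. Then $\mathbb EA_{ij}^2\le\Gamma^2$, and Gaussian hypercontractivity gives $\mathbb EA_{ij}^4\lesssim\Gamma^4$. Since $\|T^K\|\le C$, every fixed moment of $|z_j|$ is bounded. The coefficients $B_{ij}=A_{ij}|z_j|^i$ therefore satisfy $\mathbb EB_{ij}^2\lesssim\Gamma^2$.

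Take $\psi_i$ and $\bar\chi_i$ from Lemma 4, and define
$$
a_j^\star=\frac1m\sum_{i\le D}B_{ij}\psi_i(b_j).
$$
Then $\mathbb E|a^\star|\lesssim\Gamma\tau^{-C}m^{-1/2}$. With $u_j=\langle w_j,x\rangle$, the difference $\mathsf N_{a^\star}(x)-p(x)$ is the sum of
$$
\begin{aligned}
E_1&=\frac1m\sum_{i,j}B_{ij}\big[\psi_i(b_j)\sigma(Ru_j+b_j)-\bar\chi_i(u_j)\big],\\
E_2&=\frac1m\sum_{i,j}B_{ij}\big[\bar\chi_i(u_j)-\chi_i(u_j)\big],\\
E_3&=\frac1m\sum_{i,j}A_{ij}\big\langle(|z_j|w_j)^{\otimes i}-z_j^{\otimes i},\ \boldsymbol\chi_i(x)\big\rangle,\\
E_4&=\frac1m\sum_{i,j}\big\langle A_{ij}z_j^{\otimes i}-p_i,\ \boldsymbol\chi_i(x)\big\rangle .
\end{aligned}
$$

Given everything except the biases, the contributions of different neurons to $E_1$ are independent and centered in $L^2$. Hence $\mathbb E\|E_1\|\lesssim\Gamma\tau^{-C}m^{-1/2}$. Lemma 4 gives $\mathbb E\|E_2\|\lesssim\Gamma\tau$. The contributions of different neurons to $E_4$ are independent and centered, so $\mathbb E\|E_4\|\lesssim\Gamma m^{-1/2}$.

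For $E_3$, put $\Delta_j=\big||z_j|w_j-z_j\big|$, which is at most $2|z_j|$. The tensor difference vanishes for $i=0$ and has norm at most $i|z_j|^{i-1}\Delta_j$ otherwise. Split according to the event in Proposition 4, and use the Cauchy–Schwarz inequality on its complement:
$$
\mathbb E\big[|z_j|^{2i-2}\Delta_j^2\big]\lesssim\gamma^{-1/2}+\gamma^{-1/16}.
$$
A second application of the Cauchy–Schwarz inequality gives $\mathbb E\|E_3\|\lesssim\Gamma\gamma^{-1/32}$. Adding the four bounds proves (9). ∎

### B.3 Proof of Theorem 1

We first move the comparator to the learned subspace.

**Lemma 1.** *Assume A1 and A3. Let $V$ be a subspace such that $v^\top Gv\le\varepsilon_1|v|^2$ for all $v\perp V$. For every $h\in\mathcal H_k$, there is a polynomial $p$ in $\Pi_Vx$ of degree at most $D$, with $\|p\|\le1$, such that*
$$
\mathcal L(p)\le\mathcal L(h)+2\|h^{>D}\|+D\sqrt{k\varepsilon_1\rho^{-D}} .
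$$

*Proof.* Let $\tilde h=\mathbb E[h\mid\Pi_Vx]$, whose Hermite tensors are $\Pi_V^{\otimes i}h_i$. Take $p=\tilde h^{\le D}$. For both losses,
$$
\mathcal L(\tilde h)-\mathcal L(h)\le\langle f,h-\tilde h\rangle,\qquad \mathcal L(p)-\mathcal L(\tilde h)\le\|\tilde h-p\|\le\|h^{>D}\| .
$$
For the square loss, this follows from $\|p\|\le\|\tilde h\|\le\|h\|$ and $\|f\|\le1$. For the hinge loss, it holds because the loss is 1-Lipschitz and equals $1-yz$ when $|z|\le1$.

Degrees above $D$ contribute at most $\|h^{>D}\|$ to $\langle f,h-\tilde h\rangle$, and degree zero contributes nothing. For $1\le i\le D$, put $Q=I-\Pi_V$ and write
$$
I-\Pi_V^{\otimes i}=\sum_{l=1}^i\Pi_V^{\otimes(l-1)}\otimes Q\otimes I^{\otimes(i-l)} .
$$
Let $\mathcal U$ be an orthonormal basis of the index space of $h$, so that $|\mathcal U|\le k$. Expand slot $l$ of $h_i$ in this basis. By (5), the $l$-th term contributes to $\langle f_i,h_i-\tilde h_i\rangle$ at most
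$$
\sum_{u\in\mathcal U}\|f_i[Qu]\|\,\|h_i[u]\|\le\sqrt{\frac{k\varepsilon_1}{i\rho^{i-1}}}\;\|h_i\| .
$$
Sum over $l\le i\le D$ and use $\sum_{i=1}^D\|h_i\|\le\sqrt D$. ∎

*Proof of Theorem 1.* Fix $h\in\mathcal H_k$ within $\varepsilon/5$ of the infimum in (10). Put
$$
\varepsilon_1=\frac{\rho^D\varepsilon^2}{25kD^2},\qquad \lambda=\varepsilon_1^{C_1}.
$$
Since $k/\varepsilon\ge2$, we have $\lambda\ge(\varepsilon/k)^C$. The hypotheses give $n\ge d\ge(k/\varepsilon)^{10C_\star}$, so Proposition 3 applies when $C_\star$ is large. With probability at least $1-\varepsilon/5$ over $R$, Lemma 1 then provides a polynomial $p$ on $V_\lambda$ with
$$
\mathcal L(p)\le\mathcal L(h)+2\|h^{>D}\|+\varepsilon/5 .
$$

Condition on such an $R$. In (9), take $\tau$ to be a sufficiently large fixed power of $\varepsilon/k$. Then increase $C_\star$ until the right-hand side of (9) is at most $\varepsilon^2/75$. By Markov's inequality, with probability at least $1-\varepsilon/5$,
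$$
\|\mathsf N_{a^\star}-p\|+|a^\star|\le\varepsilon/15 .
$$
On this event, $a^\star$ lies in the unit ball. For both losses,
$$
\mathcal L(\mathsf N_{a^\star})\le\mathcal L(p)+3\|\mathsf N_{a^\star}-p\|\le\mathcal L(p)+\varepsilon/5 .
$$

By Lemma 5 and Markov's inequality, $\mathcal L(\widehat{\mathsf N})\le\min_{|a|\le1}\mathcal L(\mathsf N_a)+\varepsilon/5$ with probability at least $1-\varepsilon/5$. Returning from independent blocks to the actual stream costs at most $Kd^{-10}\le\varepsilon/5$ in probability. Adding the errors and the failure probabilities proves (10). The number of samples is at most $(K+1)(n+n_0)$. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $h=\phi(W\,\cdot)$. Dividing $h$ by $\max(1,\|h\|)$ keeps it in the class and does not increase its risk, because $\|f\|\le1$. We may thus assume $\|h\|\le1$.

Let $U$ be spanned by the right singular vectors of $W$ with singular values above $\varepsilon/8$. Then $\dim U\le k:=\lceil64L^2/\varepsilon^2\rceil$. Put $h_U=\mathbb E[h\mid\Pi_Ux]$. The Gaussian Poincaré inequality on $U^\perp$ gives $\|h-h_U\|\le\varepsilon/8$, so $\mathcal L(h_U)\le\mathcal L(h)+\varepsilon/4$. Moreover,
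$$
\|h_U^{>D}\|^2\le\mathbb E|\nabla h|^2/D\le L^2/D .
$$
Apply Theorem 1 with $D=k$ and accuracy $\varepsilon/2$. ∎

*Proof of Corollary 2.* Klivans et al. (2008) show that the $\pm1$ indicator $h$ of a set with Gaussian surface area $\mathsf S$ satisfies $\|h^{>D}\|^2\le C_0\mathsf S/\sqrt D$, for an absolute constant $C_0$. A function of $k$ halfspaces belongs to $\mathcal H_k$. Its boundary lies in $k$ hyperplanes, so $\mathsf S\le k$. Its hinge risk is twice its classification error.

Choose $D$ so that $\|h^{>D}\|\le\varepsilon/2$ for all such $h$. Theorem 1 then gives $\mathcal L(\widehat{\mathsf N})\le2\,\mathrm{opt}+2\varepsilon$. As in Kalai et al. (2008), random thresholding has error $\frac12\mathbb E[1-y\operatorname{clip}(\widehat{\mathsf N}(x))]$, where the clipping is to $[-1,1]$. This is at most $\frac12\mathcal L(\widehat{\mathsf N})$. ∎

## Appendix C. Technical lemmas

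**Lemma 2.** *Assume A1. The joint law of $(x_i,y_i)_{i\le t}$ and $(x_i,y_i)_{i\ge t+n_0}$ is within total variation distance $d^{-10}$ of the product of its marginals.*

*Proof.* By data processing, the mutual information between the two families is at most
$$
I(x_t;x_{t+n_0})=-\tfrac d2\log(1-\rho^{2n_0}).
$$
For large $d$, this is at most $d^{-20}$. Apply Pinsker's inequality. ∎

The next lemma rests on spectral averaging, a tool from the theory of random Schrödinger operators (see Combes and Hislop 1994).

**Lemma 3.** *Let $H$ be symmetric, $G\succeq0$, and $\mu,\varepsilon_1>0$. There is a Borel set $B\subset\mathbb R$ with $\operatorname{Leb}(B)\le8\pi\mu\operatorname{tr}G/\varepsilon_1^2$ such that, for $\theta\notin B$, every unit vector $v$ with $|(H+\theta G)v|\le\mu$ satisfies $v^\top Gv\le\varepsilon_1$.*

*Proof.* Write $M_\theta=H+\theta G$. For a unit vector $u$, put
$$
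\Omega_u(\theta)=\mu\big|(M_\theta-\mathrm i\mu)^{-1}G^{1/2}u\big|^2=\operatorname{Im}\,u^\top G^{1/2}(M_\theta-\mathrm i\mu)^{-1}G^{1/2}u .
$$
We first show that $\int_{\mathbb R}\Omega_u\le\pi$.

If $G$ is invertible, then $\Omega_u(\theta)=\operatorname{Im}\,u^\top(\theta+X)^{-1}u$, where $X=G^{-1/2}(H-\mathrm i\mu)G^{-1/2}$. All eigenvalues of $X$ have negative imaginary part. Thus $u^\top(\theta+X)^{-1}u$ is holomorphic in the closed lower half-plane, and it equals $\theta^{-1}+O(|\theta|^{-2})$ at infinity. Closing the contour in that half-plane gives $\int\Omega_u=\pi$. For singular $G$, apply this to $G+\epsilon I$ and use Fatou's lemma as $\epsilon\to0$.

If $|v|=1$ and $|M_\theta v|\le\mu$, the Cauchy–Schwarz inequality gives
$$
\langle v,G^{1/2}u\rangle^2\le|(M_\theta+\mathrm i\mu)v|^2\,\big|(M_\theta-\mathrm i\mu)^{-1}G^{1/2}u\big|^2\le2\mu\,\Omega_u(\theta).
$$
Let $\mathcal U$ consist of the vectors in an orthonormal eigenbasis of $G$ whose eigenvalues exceed $\varepsilon_1/2$. Then $|\mathcal U|\le2\operatorname{tr}G/\varepsilon_1$, and
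$$
v^\top Gv\le\frac{\varepsilon_1}2+2\mu\sum_{u\in\mathcal U}\Omega_u(\theta).
$$
Take $B=\{\theta:\sum_{u\in\mathcal U}\Omega_u(\theta)>\varepsilon_1/(4\mu)\}$ and apply Markov's inequality. ∎

**Lemma 4.** *Assume A2 and let $b$ be standard Laplace. For $i\le D$, $R\in[1,2]$ and $\tau\in(0,1/2]$, there is a function $\psi_i$ with $|\psi_i|\le\tau^{-C}$ such that $\bar\chi_i(u)=\mathbb E[\psi_i(b)\sigma(Ru+b)]$ satisfies $\|\bar\chi_i-\chi_i\|\le\tau$.*

*Proof.* On polynomials of degree at most $D$, the map
$$
P\mapsto\int P(b)\sigma'(Ru+b)\,db=\int P(b-Ru)\sigma'(b)\,db
$$
is triangular, with nonzero diagonal entries $(-R)^l\int\sigma'$. Hence some polynomial $P$, with coefficients bounded by $C$, is mapped to $\chi_i$.

For $L\ge1$, let $P_L$ be $P$ times the piecewise linear cutoff that equals $1$ on $[-L,L]$ and $0$ outside $[-L-1,L+1]$. Set $\psi_i(b)=-2e^{|b|}P_L'(b)$. Integration by parts gives $\bar\chi_i(u)=\int P_L(b)\sigma'(Ru+b)\,db$. By the exponential decay of $\sigma'$,
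$$
|\bar\chi_i(u)-\chi_i(u)|\le\int_{|b|>L}|P(b)|\,\sigma'(Ru+b)\,db\le Ce^{C|u|}e^{-cL}.
$$
Taking $L=C\log(1/\tau)$ gives the required error. With this choice, $|\psi_i|\le C(L+1)^De^{L}\le\tau^{-C}$. ∎

**Lemma 5.** *Assume A1–A3. For any fixed first layer and biases, step 3 on a stationary block satisfies*
$$
\mathbb E\,\mathcal L(\mathsf N_{\bar a})-\min_{|a|\le1}\mathcal L(\mathsf N_a)\le Cd^{-1/4}.
$$

*Proof.* We use the delay argument of Duchi et al. (2012). On the unit ball, the convex function $\ell_t(a)=\ell(\mathsf N_a(x_t),y_t)$ satisfies $0\le\ell_t\le C(y_t^2+m)$. It is Lipschitz with constant $L_t=\sqrt m(|y_t|+\sqrt m)$, and $\mathbb EL_t^2\le4m^2$.

The regret bound for projected gradient descent (Zinkevich 2003) gives, for $|a|\le1$,
$$
\sum_{t<n}\big(\ell_t(a_t)-\ell_t(a)\big)\le\frac{\sqrt n}2+\frac1{2\sqrt n}\sum_{t<n}L_t^2 .
$$
For $t\ge n_0$, we have $|a_t-a_{t-n_0}|\le n^{-1/2}\sum_{l=t-n_0}^{t-1}L_l$. Hence
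$$
\mathbb E\,\ell_t(a_{t-n_0})\le\mathbb E\,\ell_t(a_t)+4n_0m^2/\sqrt n .
$$
The iterate $a_{t-n_0}$ depends only on samples before time $t-n_0$. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$
\mathbb E\,\mathcal L(\mathsf N_{a_{t-n_0}})\le\mathbb E\,\ell_t(a_{t-n_0})+Cmd^{-5}.
$$

Sum over $t\ge n_0$. The first $n_0$ losses are nonnegative, and the last $n_0$ iterates have risk at most $Cm$. By convexity of the risk, the expected excess risk of $\bar a$ is at most
$$
Cn_0m^2/\sqrt n+Cn_0m/n+Cmd^{-5}\le Cd^{-1/4},
$$
since $m\le d^{1/10}$ and $n\ge d$. ∎
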